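# Lower bounds and sharp rates for budget-constrained D-optimal design with repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

In budget-constrained D-optimal design, one buys experiments of different costs, within a budget $B$, to maximize the determinant of a $d\times d$ information matrix. Known guarantees allow a relative loss of order $1/B$ or more. We determine how far this rate can be improved when repetition is allowed and $d\ge2$.

For every cost vector, we determine the worst integrality gap up to factors polynomial in $d$ and the largest cost ratio, for all but a small fraction of budgets. At those budgets the gap is $\Omega(B^{-2d/(d+1)})$, and almost every cost vector attains this rate up to a logarithm.

If there are more than $d$ experiments and some ratio of costs is irrational, local optima for interchanges of size $r$ can lose $\Omega(r^{-(d+1)})$ at arbitrarily large budgets. This exponent is exact for almost all costs.

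Finally, for uniformly random costs and $d\ge\log B$, a loss of $2^{O(\sqrt{\log B})}/B^2$ is achievable in polynomial time, up to factors polynomial in the number of experiments. The square root cannot be replaced by a smaller power, assuming that worst-case lattice problems are hard to approximate within subexponential factors.

## 1 Introduction

An experimenter who plans to fit a linear regression can often choose where to take observations. Under the D-optimality criterion, the choice should make the confidence ellipsoid for the coefficients as small as possible in volume. When observations have different prices, this is a concave integer program with one knapsack constraint.

More specifically, fix $n\ge d\ge 2$ and costs $c\in[1,b]^n$. A *pool* $V$ is a list of vectors $v_1,\dots,v_n$ that span $\mathbb R^d$; zero vectors are allowed. Write
$$X(x)=\sum_{i\in[n]}x_iv_iv_i^\top,\qquad \Phi(x)=[\det X(x)]^{1/d}.$$
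The problem with repetition is
$$\max\{\Phi(x):\ c^\top x\le B,\ x\in\mathbb Z_+^n\}.\tag{1}$$
Its continuous relaxation has value $B\Phi^*$, where $\Phi^*=\max\{\Phi(y):y\ge0,\ c^\top y\le1\}$. The *loss* of a feasible design $x$ is $1-\Phi(x)/(B\Phi^*)$. Let $G_V(B)$ be the smallest loss of a feasible design, and let $G(B)=\sup_VG_V(B)$ be the worst gap for the given costs.

Wang, Xie & Ryzhov (2024) approach (1) by interchanging packs of experiments of equal total cost. When all costs are powers of a rational number $p/q$, their local search has loss $O(1/B)$. Other costs are first rounded to such powers, which gives a $(q/p-\epsilon)$-approximation once $B$ exceeds a threshold of order $1/\epsilon$. Every guarantee in their paper is proved against the continuous relaxation.

This raises three questions. How far can the threshold be lowered? Can local search avoid the rounding loss by using the true costs? How much of the possible improvement is available in polynomial time?

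The first answer is governed by one quantity. For $T\subseteq[n]$, define
$$Q_T(B)=\min_{m\in\mathbb Z^T\setminus\{0\},\ \theta\in\mathbb R}\Big(B|\theta|+B^2\|m-\theta c_T\|^2\Big),\qquad Q(B)=\min_{|T|=d}Q_T(B).\tag{2}$$
We show that $G(B)$ behaves like $1/Q(B)$. It follows that no cost vector admits a threshold of order below $\epsilon^{-(d+1)/(2d)}$ for loss $\epsilon$ on all pools, and that almost every cost vector attains this exponent. If $d$ of the costs are rational multiples of one another, as they are after rounding to powers of $p/q$, a threshold of order $1/\epsilon$ is necessary. Table 1 collects our results.

*Table 1. Here $s\in[d,d(d+1)/2]$ is the support size of the optimal relaxed design, and $r$ is the interchange size. Lower bounds on gaps hold outside a small fraction of budgets. Local search losses are upper limits as $B\to\infty$. Factors independent of $B$ and $r$ are omitted, and "a.e." means Lebesgue-almost every.*

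| Quantity | Lower bound | Upper bound | Result |
|---|---|---|---|
| Gap, worst pool, every $c$ | $1/Q(B)$ | $1/Q(B)$ | Theorem 1 |
| Gap, worst pool | $B^{-2d/(d+1)}$, every $c$ | $B^{-2d/(d+1)}\log B$, a.e. $c$ | Corollary 1 |
| Gap, any fixed pool, a.e. $c$ | $B^{-2s/(s+1)}$ | $B^{-2s/(s+1)}\log B$ | Theorem 2 |
| Local search, worst pool, $n>d$ | $r^{-(d+1)}$, some cost ratio irrational | $r^{-(d+1)+o(1)}$, a.e. $c$ | Theorem 3 |
| Local search, any fixed pool, a.e. $c$ | $r^{-2s}$ | $r^{-2s+o(1)}$ | Theorem 4 |
| Polynomial time, random costs, $d\ge\log B$ | $2^{(\log B)^{1/2-\nu}}/B^2$ for every $\nu>0$, under a lattice assumption | $2^{3\sqrt{\log B}}/B^2$ | Theorems 5–6 |

The fractional exponents come from a tradeoff. Leaving an amount $\delta$ unspent causes a loss of about $\delta/B$. Moving a distance $R$ from the relaxed optimum, in order to spend more, causes a loss of about $R^2/B^2$. The arithmetic of the costs decides how small $\delta$ can be for a given $R$. For local search, the obstruction is that short interchanges cannot distinguish $c$ from certain nearby vectors.

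Our results concern the dependence on $B$ and $r$. We do not optimize the factors that depend on $d$, and our upper bounds do not improve existing guarantees when $B$ is a small multiple of $db$.

Section 2 discusses earlier work. Sections 3–5 treat the three questions in order, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Literature review

For unit costs and an integer budget, Madan et al. (2019) proved that local search has loss at most $d/B$, and Singh & Xie (2020) analyzed sampling algorithms. In that setting, rounding a relaxed optimum has loss $O(B^{-2})$ for a fixed pool; see Pukelsheim & Rieder (1992) and Chapter 12 of Pukelsheim (2006). For heterogeneous costs, the best dependence on $\epsilon$ that we know is the threshold of order $1/\epsilon$ in Lau & Zhou (2022) and Wang et al. (2024). Theorem 2 shows that, for almost all costs, neither $B^{-1}$ nor $B^{-2}$ is the true rate.

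Aliev et al. (2016) used covering radii to show that linear integer knapsacks typically have much smaller gaps than in the worst case. The closest geometric work concerns integer hulls of large convex bodies (Bárány & Larman 1998, Bárány & Matoušek 2005). In particular, Binh & Reitzner (2020) considered a smooth body in $\mathbb R^s$, dilated by $B$. They proved that its hull in a randomly rotated and shifted lattice loses $\Theta(B^{-(s-1)/(s+1)})$ in expected mean width. After division by $B$, this is the exponent in Theorem 2. Our bounds concern a fixed lattice, apply to each individual cost vector, and, in Theorem 1, are uniform over all pools, including degenerate ones.

We use the transference theorem of Banaszczyk (1993) and the algorithm of Babai (1986). The vectors that agree in sign with a given vector on all short integer directions are familiar from Frank & Tardos (1987); we need a lower bound on the size of that set. Our average-case hardness result rests on the one-dimensional short integer solution problem (Regev 2004, Brakerski & Vaikuntanathan 2015). Vafa & Vaikuntanathan (2025) proved lattice hardness for random number partitioning, and pointed out its connection to that problem.

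## 3 Integrality gap

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and trace norms, and $\log$ has base 2. The function $Q_T$ is nondecreasing, and taking $\theta=0$ shows that $Q_T(B)\le B^2$.

When $X(x)$ is nonsingular, let $\tau_i(x)=v_i^\top X(x)^{-1}v_i$. Then $\tau(x)^\top x=d$ and $x_i\tau_i(x)\le1$. We use two standard inequalities:
$$\Phi(y)\le\Phi(x)\,\frac{\tau(x)^\top y}{d}\quad\text{for } y\ge0,\tag{3}$$
$$\ln\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\quad\text{for symmetric }E\text{ with }\|E\|_F\le\tfrac12.\tag{4}$$
The first is the AM–GM inequality for the eigenvalues of $X(x)^{-1}X(y)$.

### 3.1 The relaxed optimum

Let $\xi$ attain $\Phi^*$. By strict concavity of $\ln\det$, the matrix $X^*=X(\xi)$ does not depend on the choice of $\xi$. Set
$$\ell=\tau(\xi)/d,\qquad W(y)=(X^*)^{-1/2}X(y)(X^*)^{-1/2}.$$
Then $\operatorname{tr}W(y)=d\,\ell^\top y$. The optimality conditions (Kiefer & Wolfowitz 1960) give $c^\top\xi=1$ and $\ell_i\le c_i$, with equality when $\xi_i>0$.

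**Lemma 1.** Some optimal $\xi$ has at most $d^2$ nonzero entries, and at least $d$ entries of size $1/(d^3b)$ or more.

**Lemma 2.** Suppose that $y\ge0$, $c^\top y\le1$ and $\Phi(y)\ge(1-\epsilon)\Phi^*$, where $0\le\epsilon\le1$. Then $\ell^\top y\ge1-\epsilon$ and $\|W(y)-I\|_*\le d\sqrt{8\epsilon}$.

Let $A=\{i:\ell_i=c_i\}$ and $s=|A|$. Call the instance *regular* if the matrices $v_iv_i^\top$, $i\in A$, are linearly independent and $\xi_i>0$ for all $i\in A$. In that case $\xi$ is unique.

An important example is the *coordinate pool* on a set $T$ of size $d$. It assigns the unit vectors $e_1,\dots,e_d$ to $T$ and zero vectors to all other indices. It is regular, with $A=T$ and $\xi_i=1/(dc_i)$ on $T$.

**Lemma 3.**

(i) For every pool, almost every $c$ gives a regular instance.

(ii) Every regular instance has a constant $\Gamma\ge1$ such that each $y$ as in Lemma 2 satisfies
$$0\le1-c_A^\top y_A\le\Gamma\epsilon,\qquad \|y_A-\xi_A\|\le\Gamma\sqrt\epsilon.$$
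For a coordinate pool, one can take $\Gamma=4$.

### 3.2 Lower bound

An integer vector that is nearly parallel to $c_A$ certifies that no integer design is very close to the relaxed optimum.

**Proposition 1.** Consider a regular instance, and let $B_0\ge sb$ and $0<\eta<1$. For all $B\in[B_0,B_0+sb]$ outside a fraction $\eta$ of this interval,
$$G_V(B)\ge\frac{\eta^2}{2^{12}\,\Gamma^2b^2\,Q_A(B_0)}.$$

*Proof.* Fix $m\in\mathbb Z^A\setminus\{0\}$ and $\theta\in\mathbb R$, and let $f(B)=B|\theta|+B^2\|m-\theta c_A\|^2$. Suppose that $x$ is feasible with loss $\epsilon$, and put $z=x_A-B\xi_A$. Since $m^\top x_A$ is an integer, Lemma 3 gives
$$\operatorname{dist}(B\,m^\top\xi_A,\mathbb Z)\le|\theta|\,|c_A^\top z|+\|m-\theta c_A\|\,\|z\|\le\Gamma\big(f(B)\epsilon+\sqrt{f(B)\epsilon}\big).$$
Considering the cases $f(B)\epsilon\le1$ and $f(B)\epsilon>1$ separately, we obtain
$$\epsilon\ge\frac{\operatorname{dist}(B\,m^\top\xi_A,\mathbb Z)^2}{4\Gamma^2f(B)}.\tag{5}$$

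Next we find a pair with $|m^\top\xi_A|\ge1/(sb)$ and $f(B_0)\le16b^2Q_A(B_0)$. Start from a pair attaining $Q_A(B_0)$.

- If $\|m-\theta c_A\|\le1/(4b)$, a nonzero coordinate of $m$ forces $|\theta|\ge3/(4b)$. We have $m^\top\xi_A=\theta+(m-\theta c_A)^\top\xi_A$ and $\|\xi\|\le1$. Hence $|m^\top\xi_A|\ge1/(2b)\ge1/(sb)$.
- Otherwise $Q_A(B_0)>B_0^2/(16b^2)$. Use instead the pair $(e_i,0)$, where $\xi_i\ge1/(sb)$. It has $f(B_0)=B_0^2$.

On the given interval $B\le2B_0$, so $f(B)\le64b^2Q_A(B_0)$. The number $B\,m^\top\xi_A$ sweeps an interval of length $L\ge1$. The part of that interval within distance $\eta/4$ of an integer has measure at most $\lceil L\rceil\eta/2\le\eta L$. Everywhere else, (5) gives the claim. □

### 3.3 A matching rounding algorithm

Conversely, when there is no such certificate, integer points are well spread.

**Lemma 4.** Let $t=|T|\ge2$, $P>0$ and $0<u\le Q_T(P)$. Put $R=tP/\sqrt u$ and $\delta=tP/u$, and define
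$$\|z\|_{R,\delta}^2=\|z\|^2/R^2+(c_T^\top z)^2/\delta^2.$$
For every $w\in\mathbb R^T$, some $x\in\mathbb Z^T$ satisfies $\|x-w\|_{R,\delta}\le1$.

Algorithm 1 rounds down outside a set $T$. It then uses the experiments in $T$ to spend nearly all of the remaining budget.

> **Algorithm 1** Lattice rounding
>
> 1. Input: $y\ge0$ with $c^\top y=1$, a set $T$ of size $t\ge2$, and parameters $u>0$, $\alpha\ge1$.
> 2. Set $R=tB/\sqrt u$ and $\delta=tB/u$.
> 3. For $i\notin T$, set $x_i=\lfloor By_i\rfloor$. Let $\sigma=\sum_{i\notin T}c_i(By_i-x_i)$.
> 4. Choose any $j\in T$, and set $w=By_T+(\sigma-\alpha\delta)e_j/c_j$.
> 5. Find $x_T\in\mathbb Z^T$ with $\|x_T-w\|_{R,\delta}\le\alpha$, and return $x$.

**Proposition 2.** Suppose that $y$ has at most $N$ nonzero entries, that $y_i\ge\mu>0$ for $i\in T$, and that $\Phi(y)\ge(1-B^{-2})\Phi^*$. Let $C=64\alpha^2N^4d^2b^4/\mu^2$. If $C\le u\le Q_T(B)$, then line 5 has a solution, and Algorithm 1 returns a feasible design with loss at most $C/u$.

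Together, the two propositions give our first main result.

**Theorem 1.** For every $c\in[1,b]^n$ and every $B>0$,
$$G(B)\le\frac{64\,d^{16}b^6}{Q(B)}.$$
Conversely, let $B_0\ge db$ and $0<\eta<1$. For all $B\in[B_0,B_0+db]$ outside a fraction $\eta$,
$$G(B)\ge\frac{\eta^2}{2^{16}\,b^2\,Q(B)}.$$

*Proof.* Take $y=\xi$ from Lemma 1, and let $T$ index its $d$ largest entries. Apply Proposition 2 with $N=d^2$, $\mu=1/(d^3b)$, $\alpha=1$ and $u=Q_T(B)\ge Q(B)$. If $u<C$, the upper bound is trivial.

For the lower bound, apply Proposition 1 to the coordinate pool on a set attaining $Q(B_0)$, and use $Q(B_0)\le Q(B)$. □

Some exceptional budgets are unavoidable. With unit costs, for example, $Q(B)\le B$, yet the gap at integer budgets is $O(B^{-2})$.

### 3.4 Rates for general and random costs

Call the costs *$\phi$-spread* at budget $B$, where $\phi\ge1$, if they are independent and $\mathbb P[c_i\in J]\le\phi|J|$ for every interval $J$ of length at least $1/B$. This includes the uniform distributions in the numerical study of Wang et al. (2024). It also includes rational costs with about $\log B$ random bits.

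**Lemma 5.** Let $2\le t\le n$.

(i) For every $c$ and every $T$ of size $t$, we have $Q_T(B)\le tB^{2t/(t+1)}$.

(ii) If $B\ge2b$ and the costs are $\phi$-spread, then
$$\mathbb E\Big[\max_{|T|=t}1/Q_T(B)\Big]\le3\,(80\phi bn/t)^2B^{-2t/(t+1)}.$$

(iii) For almost every $c$, there is $\kappa>0$ such that $Q_T(B)\ge\kappa B^{2t/(t+1)}/\log B$ for all $T$ of size $t$ and all large $B$.

Also, if $\theta c_T$ is a nonzero integer vector, then $Q_T(B)\le|\theta|B$. Substituting these estimates into Theorem 1 gives the following.

**Corollary 1.** Outside the exceptional budgets of Theorem 1:

(i) every cost vector has $G(B)\ge\eta^2B^{-2d/(d+1)}/(2^{16}db^2)$;

(ii) if $d$ of the costs are rational multiples of one another, then $G(B)=\Omega(\eta^2/B)$, with a constant depending on $c$.

In the other direction:

(iii) almost every cost vector has $G(B)=O(B^{-2d/(d+1)}\log B)$ as $B\to\infty$;

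(iv) for $\phi$-spread costs and $B\ge2b$, we have $\mathbb E\,G(B)=O(d^{14}b^8n^2\phi^2B^{-2d/(d+1)})$, with an absolute constant.

In (iv), the pool may be chosen after the costs are drawn.

**Example 1.** Let $n=d=2$ and $c=(1,\sqrt2)$. For nonzero $m\in\mathbb Z^2$, we have $|2m_1^2-m_2^2|\ge1$, and hence $\|m-\theta c\|=\Omega(1/\|m\|)$. If $\|m-\theta c\|\le1/2$, then also $|\theta|=\Omega(\|m\|)$. With Lemma 5(i), this gives $Q(B)=\Theta(B^{4/3})$. The threshold for loss $\epsilon$ is therefore $\Theta(\epsilon^{-3/4})$. For the rounded costs $(1,3/2)$, we have $Q(B)\le2B$, and the threshold is $\Omega(1/\epsilon)$. □

These effects are not confined to specially constructed pools.

**Theorem 2.** Fix any pool. For almost every $c$, the relaxed optimum is unique. If its support has size $s$, then
$$G_V(B)=O(B^{-2s/(s+1)}\log B)\quad\text{as }B\to\infty.$$
Moreover, $G_V(B)=\Omega(\eta^2B^{-2s/(s+1)})$ outside a fraction $\eta$ of every interval $[B_0,B_0+sb]$ with $B_0\ge sb$. The constants depend on the instance.

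*Proof.* The instance is regular by Lemma 3(i). For the upper bound, use Proposition 2 with $y=\xi$ and $T=A$, followed by Lemma 5(iii). For the lower bound, use Proposition 1 and Lemma 5(i). □

## 4 Local search

Let $r\ge b$ be an integer. Call a feasible design $x$ with $\Phi(x)>0$ *$r$-stable* if no feasible $x'$ with $\|x'-x\|_\infty\le r$ has a larger objective. This neighborhood uses the true costs and the true objective. It contains every feasible interchange of two packs of at most $r$ experiments, whether or not their costs are equal. Define
$$\Lambda_V(r)=\limsup_{B\to\infty}\ \max\{\text{loss of }x:\ x\text{ is }r\text{-stable}\},\qquad\Lambda(r)=\sup_V\Lambda_V(r).$$
Since $G(B)\to0$, these quantities are unchanged if loss is measured against the integer optimum. They therefore limit any approximation guarantee that is derived from local optimality.

### 4.1 Lower bound

For a positive vector $g\in\mathbb R^T$, define its *spread* by
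$$\omega(g)=\frac{\max_i g_i/c_i}{\min_i g_i/c_i}-1.$$
The gradients that favor no short, affordable interchange form the cone
$$\mathcal K_T=\{g\in\mathbb R^T:\ g^\top z\le0\text{ for all }z\in\mathbb Z^T\text{ with }\|z\|_\infty\le r,\ c_T^\top z\le0\}.$$

**Lemma 6.** Let $t=|T|\ge2$. Suppose that $c_T$ is not proportional to an integer vector with entries at most $\Delta=(t-1)!\,r^{t-1}$. Then $\mathcal K_T$ contains a positive integer vector $g$ with
$$\omega(g)\ge\omega_t:=\frac1{t!\,b\,r^t}.$$

*Proof.* The constraints $z=-e_i$ and $z=e_j-re_i$ show that $\mathcal K_T$ is a pointed cone whose nonzero elements are positive. Each extreme ray is determined by $t-1$ independent tight constraints. By Cramer's rule, it is spanned by an integer vector with entries at most $\Delta$.

The vector $c_T$ lies in the cone but on no extreme ray. Hence there are two non-proportional vectors $g,g'$ of this kind. One of the constraints $z$ defining $g$ satisfies $g^\top z=0$ and $g'^\top z\ne0$.

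Write $g=a(c_T+h)$, where $a=\min_ig_i/c_i$ and $0\le h_i\le b\,\omega(g)$. Write $g'=a'(c_T+h')$ in the same way, and note that $a'\le\Delta$. Then
$$1\le|g'^\top z|=a'\,|(h'-h)^\top z|\le\Delta\,t\,r\,b\,\max\{\omega(g),\omega(g')\}.\qquad\square$$

**Theorem 3.**

(i) Suppose that some $d+1$ of the costs are not proportional to an integer vector with entries at most $d!\,r^d$. Then
$$\Lambda(r)\ge\frac{1}{2d\,(d+1)!\,b\,r^{d+1}}.$$
In particular, this holds for every $r\ge b$ if $n>d$ and some ratio of costs is irrational.

(ii) For almost every $c$, we have $\Lambda(r)\le r^{-(d+1)+o(1)}$ as $r\to\infty$.

*Proof of (i).* Let $T$ index these $d+1$ costs, and take $g$ from Lemma 6. Let $j$ maximize $g_i/c_i$, and let $k$ minimize it. Assign $e_1,\dots,e_d$ to $T\setminus\{j\}$, with $v_k=e_1$. Set $v_j=\sqrt{g_j/g_k}\,e_1$, and let all other vectors be zero.

For a common multiple $N$ of the entries of $g$, put $x_i=N/g_i$ on $T\setminus\{j\}$ and $x_i=0$ elsewhere. Let $B=c^\top x$. Then $\tau(x)$ equals $g/N$ on $T$ and vanishes elsewhere.

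Suppose that $x+z$ is feasible and $\|z\|_\infty\le r$. Since $z\ge0$ outside $T$, we have $c_T^\top z_T\le0$, and so $\tau(x)^\top z\le0$. By (3), $x$ is $r$-stable.

Transferring the money spent on $k$ to $j$ gives a relaxed design whose determinant is larger by the factor $1+\omega(g)$. The loss of $x$ is therefore at least $1-(1+\omega_{d+1})^{-1/d}\ge\omega_{d+1}/(2d)$. Finally, let $N\to\infty$. □

### 4.2 Matching upper bound and fixed pools

For part (ii), we use Lemma 4 to build interchanges that waste almost no budget. Given a design $x$, define
$$\lambda_i=\tau_i(x)/c_i,\quad H=\{i:x_i\ge r\},\quad\lambda_H=\min_{i\in H}\lambda_i,\quad U=\{i:\lambda_i\ge\lambda_H\}.$$

**Lemma 7.** For almost every $c$, there are functions $\psi_t(r)=r^{-t+o(1)}$, for $2\le t\le n$, with the following property. Fix a sufficiently large $r$. For all sufficiently large $B$, every $r$-stable design satisfies:

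(i) $c^\top x>B-b$, $\max_i\tau_i(x)=O(1/B)$, and $|H|\ge d$;

(ii) $\max_i\lambda_i\le(1+\psi_{|U|}(r))\lambda_H$.

The Appendix proves this lemma and derives Theorem 3(ii) from it.

The pool in Theorem 3(i) depends on $r$. On a fixed pool, local search still fails to converge for almost all costs, but the exponent is different.

**Theorem 4.** Fix any pool. For almost every $c$, with $s$ as in Theorem 2,
$$\Omega(r^{-2s})\le\Lambda_V(r)\le r^{-2s+o(1)}\quad\text{as }r\to\infty.$$

## 5 Polynomial-time algorithms

Inputs in this section are rational and encoded in binary. Both lower bounds compare against the integer optimum of (1), so they also apply to algorithms that do not use the relaxation.

### 5.1 Worst-case costs

A routine reduction shows that, for arbitrary costs, the exponent $1$ is a computational limit.

**Proposition 3.** Fix $d\ge2$ and $a,\nu>0$. Unless P = NP, no polynomial-time algorithm has approximation ratio $1-(Lb)^aB^{-1-\nu}$ on all instances, where $L$ is the input length.

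### 5.2 Random costs

For random costs, line 5 of Algorithm 1 can be carried out by lattice reduction.

**Theorem 5.** There is a deterministic polynomial-time algorithm, taking a parameter $2\le t\le d$, with the following guarantee. If $B\ge2b$ and the costs are $\phi$-spread, its expected loss is at most
$$\operatorname{poly}(n,b,\phi)\;2^t\,B^{-2t/(t+1)},$$
even when the pool depends on the costs. In particular, if also $B\ge16$ and $d\ge\sqrt{\log B}$, then $t=\lceil\sqrt{\log B}\rceil$ gives expected loss at most $\operatorname{poly}(n,b,\phi)\,2^{3\sqrt{\log B}}/B^2$.

For fixed $d$, the choice $t=d$ attains the optimal exponent. For $d\ge\log B$, however, Corollary 1(iv) shows that the best design has expected loss at most $\operatorname{poly}(n,b,\phi)/B^2$. We now show that such designs are hard to find.

Let $\mathcal D(d,q)$ be the following distribution of instances. The pool is $e_1,\dots,e_d$. The numbers $a_0,\dots,a_d$ are independent and uniform on $\{0,\dots,q-1\}$, and
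$$c_i=1+a_i/q,\qquad B=q-1+a_0/q.$$

**Theorem 6.** Fix $a>0$ and $0<\nu<1/2$. Suppose that a randomized polynomial-time algorithm achieves approximation ratio
$$1-d^a\,2^{(\log B)^{1/2-\nu}}/B^2$$
with probability at least $1/2$ on $\mathcal D(d,q)$, for all large $q$ and all $d\ge\log q$. Then the shortest independent vectors problem (SIVP) in every $k$-dimensional lattice can be approximated within $2^{k^{1-\nu}}\operatorname{poly}(k)$ in randomized polynomial time.

We know of no such lattice algorithm for any $\nu>0$. If none exists, the square root in Theorem 5 cannot be replaced by a smaller power. The proof uses the following published result.

**Lemma 8** (Brakerski & Vaikuntanathan 2015, following Regev 2004). There is an absolute constant $C_0$ such that the following holds. Let $q$ be a product of $k$ distinct primes, and let $N\ge C_0k\log q$. Suppose that the smallest prime, divided by $\beta\sqrt{Nk\log k}$, tends to infinity with $k$. Consider an algorithm that, given a uniform $\mathbf a\in\mathbb Z_q^N$, finds with non-negligible probability a nonzero $z\in\mathbb Z^N$ satisfying
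$$\|z\|\le\beta,\qquad\mathbf a^\top z\in[-\beta,\beta]+q\mathbb Z.$$
Then SIVP in dimension $k$ can be approximated within $\beta\cdot\tilde O(\sqrt{Nk})$, with polynomial overhead.

*Proof of Theorem 6.* Let $\beta=2^{\lceil k^{1-\nu}\rceil}$. Let $q$ be a product of $k$ distinct primes in $[\beta^2,\beta^3]$, found by random sampling. Put $d=\lceil(C_0+1)k\log q\rceil$ and $N=d+1$. Then $\log q=O(k^{2-\nu})$, and Lemma 8 applies.

Given a uniform $\mathbf a=(a_0,\dots,a_d)$, define
$$c_i=1+\frac{a_i}q,\qquad x_i^0=\Big\lfloor\frac q{dc_i}\Big\rfloor,\qquad a_0'=\Big(a_0+\sum_{i=1}^da_ix_i^0\Big)\bmod q,\qquad B=q-1+\frac{a_0'}q.$$
The number $a_0'$ is uniform and independent of the costs. Hence this instance has distribution $\mathcal D(d,q)$.

Conditionally on $B$, the costs are 2-spread with $b=2$. Also $B^{2/(d+1)}\le4$. By Corollary 1(iv) and Markov's inequality, the integer optimum has loss at most $\operatorname{poly}(d)/B^2$ with probability at least $3/4$. With probability at least $1/4$, the algorithm therefore returns a design $x$ of loss at most $F/B^2$, where
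$$F=\operatorname{poly}(k)\,2^{O(k^{1-2\nu})}.$$
Here we used $(2-\nu)(\tfrac12-\nu)\le1-2\nu$.

Lemma 3 now gives $\|x-B\xi\|\le4\sqrt F$ and $0\le q(B-c^\top x)\le8F$. In addition, $\|x^0-B\xi\|\le2\sqrt d$. The nonzero vector $z=(1,\,x^0-x)$ satisfies
$$\mathbf a^\top z\equiv a_0'-\sum_{i=1}^da_ix_i\equiv q(B-c^\top x)\pmod q.$$
For large $k$, both $\|z\|$ and $8F$ are at most $\beta$. Lemma 8 completes the proof. □

## 6 Conclusion

With repetition, the rate $1/B$ in existing guarantees has the best possible exponent for worst-case costs. For almost all costs, the true exponent is $2d/(d+1)$, and no cost vector does better at all large budgets. Reaching this rate requires more than local optimality in a bounded neighborhood. In high dimension, reaching it within polynomial factors is as hard as worst-case lattice approximation.

We have not determined the sharp dependence on $d$ in Theorem 1. Our upper bounds also rely on repetition, and we leave open their counterpart when each experiment can be used only once.

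## References

Aliev, I., Henk, M. & Oertel, T. (2016), 'Integrality gaps of integer knapsack problems', arXiv:1611.03768.

Babai, L. (1986), 'On Lovász' lattice reduction and the nearest lattice point problem', *Combinatorica* **6**, 1–13.

Banaszczyk, W. (1993), 'New bounds in some transference theorems in the geometry of numbers', *Mathematische Annalen* **296**, 625–635.

Bárány, I. & Larman, D. (1998), 'The convex hull of the integer points in a large ball', *Mathematische Annalen* **312**, 167–181.

Bárány, I. & Matoušek, J. (2005), 'The randomized integer convex hull', *Discrete & Computational Geometry* **33**, 3–25.

Binh, H. N. & Reitzner, M. (2020), 'Expected mean width of the randomized integer convex hull', arXiv:2003.06864.

Brakerski, Z. & Vaikuntanathan, V. (2015), Constrained key-homomorphic PRFs from standard lattice assumptions, *in* 'Theory of Cryptography Conference'. IACR ePrint 2015/032.

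Frank, A. & Tardos, É. (1987), 'An application of simultaneous Diophantine approximation in combinatorial optimization', *Combinatorica* **7**, 49–65.

Grötschel, M., Lovász, L. & Schrijver, A. (1988), *Geometric algorithms and combinatorial optimization*, Springer.

Kiefer, J. & Wolfowitz, J. (1960), 'The equivalence of two extremum problems', *Canadian Journal of Mathematics* **12**, 363–366.

Lau, L. C. & Zhou, H. (2022), 'A local search framework for experimental design', *SIAM Journal on Computing* **51**(4), 900–951.

Lueker, G. S. (1975), Two NP-complete problems in nonnegative integer programming, Technical Report 178, Princeton University.

Madan, V., Singh, M., Tantipongpipat, U. & Xie, W. (2019), Combinatorial algorithms for optimal design, *in* 'Conference on Learning Theory', pp. 2210–2258.

Pukelsheim, F. (2006), *Optimal design of experiments*, SIAM.

Pukelsheim, F. & Rieder, S. (1992), 'Efficient rounding of approximate designs', *Biometrika* **79**, 763–770.

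Regev, O. (2004), 'New lattice-based cryptographic constructions', *Journal of the ACM* **51**(6), 899–942.

Singh, M. & Xie, W. (2020), 'Approximation algorithms for D-optimal design', *Mathematics of Operations Research* **45**(4), 1512–1534.

Vafa, N. & Vaikuntanathan, V. (2025), 'Symmetric perceptrons, number partitioning and lattices', arXiv:2501.16517.

Wang, J., Xie, W. & Ryzhov, I. O. (2024), 'Algorithms for budget-constrained D-optimal design', manuscript dated April 6, 2024.

## A Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 1.* By Carathéodory's theorem for cones, $X^*$ is a nonnegative combination of at most $d(d+1)/2\le d^2$ matrices $v_iv_i^\top$ with $\ell_i=c_i$. The coefficient vector $\xi$ has cost $\ell^\top\xi=1$, so it is optimal.

Each weight $c_i\xi_i=\xi_i\tau_i(\xi)/d$ is at most $1/d$. After the $d-1$ largest weights are removed, the remaining ones sum to at least $1/d$. Hence the $d$th largest weight is at least $1/d^3$. □

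*Proof of Lemma 2.* The eigenvalues $u_1,\dots,u_d$ of $W(y)$ have arithmetic mean $\ell^\top y\le1$ and geometric mean at least $1-\epsilon$. This proves the first claim.

The mean of the numbers $\sqrt{u_j}$ lies between $\sqrt{1-\epsilon}\ge1-\epsilon$ and $1$. Therefore
$$\sum_j(\sqrt{u_j}-1)^2\le2d\epsilon,\qquad\sum_j(\sqrt{u_j}+1)^2\le4d.$$
Cauchy–Schwarz gives $\sum_j|u_j-1|\le d\sqrt{8\epsilon}$. □

*Proof of Lemma 3.* (i) For each linearly dependent family of matrices $v_iv_i^\top$, fix one nontrivial relation. If the family is indexed by $A$, then $c_A=\ell_A$ satisfies the same relation. This confines $c$ to finitely many hyperplanes.

If instead $j\in A$ and $\xi_j=0$, then $\xi$ is also optimal for the pool without $j$. The optimal matrix of that pool is a continuous function of the other costs. The equation $c_j=\ell_j$ thus confines $c$ to the graph of a continuous function. All of these sets have measure zero.

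(ii) Choose $\gamma\in(0,1]$ with $\ell_j\le(1-\gamma)c_j$ for all $j\notin A$. By Lemma 2,
$$1-\epsilon\le\ell^\top y\le c_A^\top y_A+(1-\gamma)(1-c_A^\top y_A).$$
Hence $1-c_A^\top y_A\le\epsilon/\gamma$. The coordinates outside $A$ therefore contribute trace at most $d\epsilon/\gamma$ to $W(y)$. Lemma 2 then gives $\|W(y_A-\xi_A)\|_*\le4d\sqrt\epsilon/\gamma$.

By linear independence, there is $\gamma'\in(0,1]$ such that $\|W(z)\|_*\ge\gamma'd\|z\|$ for all $z$ supported on $A$. Take $\Gamma=4/(\gamma\gamma')$. For a coordinate pool, $\ell$ vanishes outside $A$ and $W(z)=\operatorname{diag}(dc_iz_i)$, so we may take $\gamma=\gamma'=1$. □

*Proof of Lemma 4.* The norm $\|\cdot\|_{R,\delta}$ is Euclidean. The square of its dual norm at $m$ is
$$\min_\theta\big(R^2\|m-\theta c_T\|^2+\delta^2\theta^2\big).$$
For nonzero $m\in\mathbb Z^T$ and any $\theta$, either $P|\theta|\ge u/2$ or $P^2\|m-\theta c_T\|^2\ge u/2$. In the first case $\delta|\theta|\ge t/2$, and in the second $R\|m-\theta c_T\|\ge t/2$. Thus every nonzero dual lattice vector has length at least $t/2$.

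Banaszczyk (1993) proved that the covering radius of a $t$-dimensional Euclidean lattice, multiplied by the length of a shortest nonzero dual vector, is at most $t/2$. The covering radius is therefore at most $1$. □

*Proof of Proposition 2.* Line 5 has a solution by Lemma 4. Let $z=x-By$. By construction, $-2\alpha\delta\le c^\top z\le0$, so the budget is respected.

Put $h=B/\sqrt u\ge1$. We have $2\le t\le N$, $\sigma\le Nb$, $R\le Nh$ and $\delta\le Nh$. Hence
$$\|z\|_1\le N+Nb+\alpha\delta+\alpha\sqrt t\,R\le3\alpha N^2bh\le\mu B,$$
where the last step uses $u\ge C$. It follows that $0\le x\le2By$, and $x$ is feasible.

Let $E=W(x)/B-I=(W(y)-I)+W(z)/B$. By Lemma 2 and $\ell_i\le b$,
$$\|E\|_F\le\frac{3d+db\|z\|_1}B\le\frac{4\alpha N^2db^2}{\sqrt u}\le\frac12.$$
Lemma 2 also gives $(c-\ell)^\top y\le B^{-2}\le1/u$. Therefore
$$\frac{\operatorname{tr}E}d=\frac{c^\top z}B-\frac{(c-\ell)^\top x}B\ge-\frac{2\alpha N+2}u.$$
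By (4), the loss is at most
$$-\tfrac1d\ln\det(I+E)\le\frac{2\alpha N+2+16\alpha^2N^4db^4}u\le\frac Cu.\qquad\square$$

*Proof of Lemma 5.* (i) Fix $j\in T$ and put $N=B^{1/(t+1)}$. Minkowski's convex body theorem gives a nonzero $m\in\mathbb Z^T$ with $|m_j|\le N^{t-1}$ and $|m_i-m_jc_i/c_j|\le1/N$ for $i\ne j$. Use $\theta=m_j/c_j$ in (2).

(ii) Put $K=80\phi bn/t$ and $u_0=B^{2t/(t+1)}/K^2$. We claim that, for all $u>0$,
$$\mathbb P\Big[\min_{|T|=t}Q_T(B)\le u\Big]\le K\sqrt u\,\Big(\frac{K\sqrt u}B\Big)^t=\Big(\frac u{u_0}\Big)^{(t+1)/2}.\tag{6}$$
Let $\rho=\sqrt u/B$. If $\rho>1/2$, the right side exceeds $1$, so assume that $\rho\le1/2$.

A pair $(m,\theta)$ witnessing the event has $\|m-\theta c_T\|\le\rho$. After a change of sign, it also has $1/(2b)\le\theta\le u/B$. In particular, the event is empty unless $u\ge1$.

Round $\theta$ down to a point $\theta'$ of the grid $1/(2b)+(\rho/b)\mathbb Z_+$. There are at most $1+b\sqrt u\le K\sqrt u$ possible values of $\theta'$. For all $i\in T$, we have $\operatorname{dist}(\theta'c_i,\mathbb Z)\le2\rho$.

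For fixed $\theta'$, this condition confines $c_i$ to at most $b\theta'+3\le7b\theta'$ intervals, each of length $4\rho/\theta'\ge1/B$. Its probability is at most $28\phi b\rho$. By independence, the probability that it holds for some $t$ indices is at most $(en/t)^t(28\phi b\rho)^t\le(K\rho)^t$. This proves (6).

Integrating (6) bounds the expectation by $u_0^{-1}\big(1+\frac2{t-1}\big)\le3/u_0$.

(iii) Draw the costs uniformly from $[1,b]$. Apply (6) with $B=2^j$ and $u=u_0/j$. The probabilities $j^{-(t+1)/2}$ are summable. The claim follows from the Borel–Cantelli lemma and the monotonicity of $Q_T$. □

### A.2 Proofs from Section 4

*Proof of Lemma 7.* Constants in part (i) may depend on $r$, $n$ and $b$, but not on $B$.

(i) If an amount $b$ were unspent, adding any nonzero vector would improve the design. Thus $c^\top x>B-b$, and some $i$ has $x_i\ge(B-b)/(nb)$.

For any $j$, replace $r$ copies of $i$ by one copy of $j$. This is feasible, and the new matrix dominates $(1-r/x_i)(X(x)+v_jv_j^\top)$. Stability gives $(1-r/x_i)^d(1+\tau_j)\le1$, so $\tau_j=O(1/B)$.

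In the sum $\sum_ix_i\tau_i=d$, each term is at most $1$, and the terms outside $H$ total $O(1/B)$. Hence $|H|\ge d$.

(ii) Assume that $c$ satisfies Lemma 5(iii). Let $t=|U|$; since $U\supseteq H$, we have $t\ge2$. Apply Lemma 4 to $U$ with
$$P=(r/\log r)^{t+1},\qquad u=\kappa P^{2t/(t+1)}/\log P.$$
Then $R=\Theta(r/\sqrt{\log r})$ and $\delta=r^{-(t-1)+o(1)}$. Define $\psi_t(r)=3\delta/R$.

Choose $i\in H$ with $\lambda_i=\lambda_H$. Let $w_j=2R$ for $j\in U\setminus\{i\}$, and choose $w_i$ so that $c_U^\top w=-\delta$. Lemma 4 gives an integer vector $z$, supported on $U$, such that
$$z_j\ge R\ \ (j\in U\setminus\{i\}),\qquad-2\delta\le c^\top z\le0,\qquad\|z\|_\infty=O(R).$$
For large $r$, we have $\|z\|_\infty\le r$. Since $x_i\ge r$, the design $x+z$ is feasible.

Write $\lambda_{\max}=\max_j\lambda_j$, which is at least $d/B$. If $\lambda_{\max}>(1+\psi_t)\lambda_H$, then
$$\tau^\top z=\lambda_Hc^\top z+\sum_{j\in U}(\lambda_j-\lambda_H)c_jz_j\ge-2\delta\lambda_H+(\lambda_{\max}-\lambda_H)R\ge\frac{\delta\lambda_{\max}}{1+\psi_t}.$$
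For fixed $r$, this is $\Omega(1/B)$. By (4) and part (i), the change in $\ln\det$ is at least $\tau^\top z-O(B^{-2})$. This is positive for large $B$, contradicting stability. □

*Proof of Theorem 3(ii).* Fix a large $r$, and let $o(1)$ refer to $B\to\infty$. An $r$-stable design spends $B-O(1)$ on $H$. Therefore $d\ge\sum_{i\in H}x_i\tau_i\ge\lambda_H(B-O(1))$.

*Case 1: $|U|\ge d+1$.* By (3) and Lemma 7,
$$\frac{B\Phi^*}{\Phi(x)}\le\frac{B\lambda_{\max}}d\le1+\psi_{|U|}(r)+o(1).$$

*Case 2: $|U|=d$.* Then $U=H$. Let $X_H$ be the contribution of $H$ to $X(x)$. Lemma 7(i) gives $X_H\succeq(1-o(1))X(x)$. Thus the vectors indexed by $H$ form a basis, and $1-o(1)\le x_i\tau_i\le1$ for $i\in H$.

Let $y_i=1/(dc_i)$ on $H$ and $y_i=0$ elsewhere. Since $c_ix_i\le1/\lambda_H$ on $H$, we have
$$X(x)\preceq(1+o(1))\,(d/\lambda_H)\,X(y).$$
For $j\notin H$, we have $\lambda_j<\lambda_H$, and hence $\tau_j(y)\le(1+o(1))dc_j$. For $j\in H$, we have $\tau_j(y)=dc_j$. By (3), $\Phi^*\le(1+o(1))\Phi(y)$.

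The ratio $\Phi(x)/(B\Phi(y))$ is at least the geometric mean of the numbers $dc_ix_i/B$, $i\in H$. Their arithmetic mean is $1-o(1)$. By Lemma 7(ii), they lie within a factor $1+\psi_d(r)+o(1)$ of one another. The loss is therefore $O(\psi_d(r)^2)+o(1)$.

The two cases give exponents at least $d+1$ and $2d\ge d+1$, respectively. □

*Proof of Theorem 4.* For almost every $c$, the instance is regular, Lemma 7 applies, and the costs are linearly independent over $\mathbb Q$. Let $\gamma$ be as in the proof of Lemma 3.

*Step 1: Upper bound.* Take $r$ large and then $B$ large, and let $x$ be $r$-stable with loss $\epsilon$. By Theorem 3(ii) and Lemma 3, $x/B$ is close to $\xi$. Thus $A\subseteq H$, and $B\lambda_i/d$ is close to $\ell_i/c_i$ for every $i$.

The ratio $\ell_i/c_i$ equals $1$ on $A$ and is at most $1-\gamma$ elsewhere. Lemma 7(ii) then forces $U=H=A$. In particular, $c_A^\top(B\xi_A-x_A)=O(1)$ for fixed $r$. By (3) and Lemma 3,
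$$\epsilon\le\frac1d\sum_{i\in A}\lambda_ic_i(B\xi_i-x_i)=o(1)+\frac1d\sum_{i\in A}(\lambda_i-\lambda_H)c_i(B\xi_i-x_i)\le o(1)+O\big(\psi_s(r)\sqrt\epsilon\big).$$
Hence $\Lambda_V(r)=O(\psi_s(r)^2)$.

*Step 2: A misleading gradient.* By rational independence, $c_A$ is in the interior of $\mathcal K_A$. Consider the segment from $c_A$ to the vector of Lemma 6. It contains an interior point $g$ of the cone with $\omega(g)=\omega_s/2$. Scale $g$ so that $c_i\le g_i\le(1+\omega_s)c_i$.

Let $y$ be an optimal relaxed design for the subpool $A$ with costs $g$ and budget $1$. As $r\to\infty$, we have $g\to c_A$, so $y\to\xi$ by compactness and uniqueness. For large $r$, the vector $y$ is thus positive on $A$. It follows that $\tau_i(y)=dg_i$ on $A$, and that $\tau_j(y)\le d(1-\gamma/2)c_j$ elsewhere.

*Step 3: Stability.* Let $z\ne0$ be an integer vector with $\|z\|_\infty\le r$, $c^\top z\le0$, and $z\ge0$ outside $A$. If $z$ is supported on $A$, then $\tau(y)^\top z<0$ because $g$ is an interior point. Otherwise,
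$$\tau(y)^\top z/d\le c^\top z+sbr\omega_s-\gamma/2<0$$
for large $r$, since $r\omega_s\to0$.

These finitely many strict inequalities persist at $x=\lfloor Ny\rfloor$ for large $N$. By (3), $x$ is $r$-stable for the budget $c^\top x$.

*Step 4: Loss.* As $N\to\infty$, the loss of $x$ tends to $\epsilon=1-\Phi(\bar y)/\Phi^*$, where $\bar y=y/(c^\top y)$. The spread of $\tau_A(\cdot)$ is Lipschitz near $\xi$. It vanishes at $\xi$ and equals $\omega_s/2$ at $\bar y$. Lemma 3 gives $\omega_s=O(\|\bar y-\xi\|)=O(\sqrt\epsilon)$, and so $\epsilon=\Omega(r^{-2s})$. □

### A.3 Proofs from Section 5

*Proof of Proposition 3.* It is NP-complete to decide whether an integer $w$ is a nonnegative integer combination of given positive integers $w_1,\dots,w_N\le w$ (Lueker 1975).

Put $P=2w$. Create $d$ experiments $\sqrt P\,e_j$ of cost $P$, and $N$ experiments $\sqrt{w_i/2}\,e_1$ of cost $w_i$. Let $B=dkP+w$, for an integer $k$ chosen below.

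If $w$ is representable, take $k$ copies of each of the first $d$ experiments, together with a representation of $w$. This gives
$$\Phi=kP\Big(1+\frac1{4k}\Big)^{1/d}=kP+\frac w{2d}-O\Big(\frac wk\Big).$$

Suppose that $w$ is not representable. A feasible design has $dk-j$ experiments of the first kind, for some $j\ge0$. It spends at most $w-1$ on the second kind if $j=0$, and at most $w+jP$ otherwise. In both cases, the trace of its matrix is at most $dkP+(w-1)/2$. Hence $\Phi\le kP+(w-1)/(2d)$.

Replace the square roots by rationals with relative error at most $B^{-2}$. This changes each objective value by $O(1/B)$. Since $\Phi\le B$, the assumed algorithm has additive error at most $(LP)^aB^{-\nu}$. A value of $k$ with polynomially many bits makes all of these errors total less than $1/(8d)$. The algorithm then distinguishes the two cases. □

*Proof of Theorem 5.* We may assume that $B\ge8d^2$, since otherwise the bound is trivial. Use the ellipsoid method (Grötschel et al. 1988) to compute a rational $y\ge0$ with $c^\top y=1$ and $\Phi(y)\ge(1-B^{-2})\Phi^*$.

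Lemma 2 gives $d\ell_iy_i\le1+3d/B$ and $(c_i-\ell_i)y_i\le B^{-2}$. Hence every weight $c_iy_i$ is at most $1/d+4/B$, and the $d-1$ largest weights sum to at most $1-1/(2d)$. Let $T$ index the $t$ largest weights. Then $y_i\ge\mu=1/(2dnb)$ on $T$.

In polynomial time, the algorithm of Babai (1986) finds a lattice point whose distance to a given target is within a factor $2^{t/2}$ of the minimum. Use it in line 5 of Algorithm 1, with $\alpha=2^{\lceil t/2\rceil}$. By Lemma 4, it succeeds whenever $u\le Q_T(B)$. Try every power of four $u\in[1,B^2]$, and keep the best feasible design found, or the empty design if there is none.

Apply Proposition 2 with $N=n$. If $Q_T(B)\ge4C$, some trial has $C\le Q_T(B)/4\le u\le Q_T(B)$. The loss is thus at most $4C/Q_T(B)$, and this bound is trivial when $Q_T(B)<4C$. Since $C=\operatorname{poly}(n,b)\,2^t$, Lemma 5(ii) proves the first claim.

For $t=\lceil\sqrt{\log B}\rceil$, we have $2^tB^{2/(t+1)}\le2\cdot2^{3\sqrt{\log B}}$, which proves the second. □
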